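# Near-optimal control of locally constrained reaction networks in a network-independent number of steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum-dissipation protocol for a chemical reaction network (CRN) may have structure on every time scale of the network. Here we prove that almost none of this structure is needed. We consider finite master equations in which each reaction is either uncontrolled or controlled separately, at fixed capacity, fixed reverse rate or fixed kinetic prefactor. Take any protocol, however fast, that switches between two equilibrium distributions in time $\tau$ with dissipation $\mathcal C$. It can be replaced by $O(\delta^{-2}\epsilon^{-3})$ steps of constant rates that obey the same constraints, finish by time $(1+\delta)\tau$, miss the target by at most $\epsilon$ in total variation, and dissipate at most $(1+\epsilon)\mathcal C+\epsilon^3$. The number of steps does not depend on the size, topology or rates of the network. The same method bounds the cost of control itself: a reversible molecular clock can replace the external driving, with error $O(\epsilon)$, so that clock and network together dissipate at most $e^{\epsilon}\mathcal C$ plus an amount that depends only on $\delta$ and $\epsilon$. A network with irreversible links shows that order $\delta^{-2}$ ticks are necessary for a Markov clock. An array of two-state molecules shows that separate control of the reactions is essential.

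---

Much of finite-time thermodynamics is concerned with the protocol that changes a probability distribution at the least dissipation [1–3]. A cell, however, has no external agent that can trace out an arbitrary function of time. Its rates change in discrete events, these events occur at random times, and the machinery that produces them consumes free energy. It is therefore important to know how much of the optimal performance a simple controller can reach, and whether a larger network needs a more elaborate timer.

For discrete states, the optimum depends on the kinetic constraints. A global constraint on activity leads to Wasserstein bounds [4,5]. Zhang, Ouyang and Tu argued for a separate constraint on each reaction, and solved that problem in the adiabatic limit by means of a Kirchhoff law and a metric on probability space [6] (see also [7]). They proposed two further problems: to include the cost of control itself, and to control only some of the reactions. Beyond the adiabatic limit, recent work has derived optimality equations and compared conservative with nonconservative driving [8–10]. In these studies the protocol is an arbitrary function of time, supplied from outside.

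Protocols made of steps are understood when each step relaxes completely [11,12], in linear response [13], and for very fast driving [14]. Studies of physical controllers have given lower bounds on their dissipation [15–17]. As far as we know, none of these results bounds, uniformly over networks, the number of steps or the controller dissipation that suffices to match a given finite-time protocol.

In this paper we prove such bounds in the locally constrained setting of Ref. [6]. They hold at any driving speed and for any choice of controlled reactions.

***The control problem with local constraints.*** A network of $N$ states obeys the master equation

$$\dot P_i=(KP)_i=\sum_j(k_{ji}P_j-k_{ij}P_i).\tag{1}$$

Its dissipation rate, in units of $k_B$, is a sum over links,

$$\sigma(K,P)=\sum_{i<j}\Delta(k_{ij}P_i,k_{ji}P_j),\qquad \Delta(x,y)=(x-y)\ln\frac xy .\tag{2}$$

We set $\Delta(0,0)=0$, and $\Delta=\infty$ if exactly one argument vanishes. Then $\Delta$ is convex and homogeneous of degree one. We write $\|\cdot\|$ for total variation distance (half the $\ell^1$ norm) and $D$ for relative entropy.

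On each link, the pair $(k,k')=(k_{ij},k_{ji})$ is restricted to a set of one of two types:

1. A convex subset of a line $\alpha k+\beta k'=c$ in the quadrant $k,k'\ge0$, where $\alpha,\beta,c\ge0$ and $\alpha+\beta>0$.
2. The curve $k=\gamma e^{\lambda A}$, $k'=\gamma e^{-(1-\lambda)A}$, where $\gamma>0$ and $0<\lambda<1$ are fixed and $A$ ranges over a closed interval, possibly unbounded.

Type 1 contains both constraints of Ref. [6], namely a fixed capacity $k+k'=C_{ij}$ and a fixed dissociation rate. A single point is also of type 1 and describes an uncontrolled reaction. Type 2 is the constraint of Refs. [8,9]. A rate matrix is *admissible* if it satisfies the constraint on every link. There are no constraints that couple different links.

A *protocol* of duration $\tau$ and error $\epsilon_0$ from $P^{\rm in}$ to $Q$ is a bounded, measurable, admissible $K(t)$, $t\in\mathbb R$, with a solution $P(t)$ of Eq. (1), such that:

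- $K(t)$ is constant and $P(t)=P^{\rm in}$ for $t\le0$;
- $K(t)=K_f$ for $t\ge\tau$, where $K_fQ=0$;
- $\|P(\tau)-Q\|\le\epsilon_0$.

Since Markov evolution contracts $\|\cdot\|$, the last bound holds for all $t\ge\tau$. The cost of the protocol is

$$\mathcal C=\int_{-\infty}^{\infty}\sigma(t)\,dt,\qquad\sigma(t)=\sigma(K(t),P(t)).$$

If the system is in equilibrium outside $[0,\tau]$, this is the usual cost. With fixed capacities every distribution can be held in equilibrium, so the capacity problem of Ref. [6] is included with $\epsilon_0=0$.

***Steps in place of a protocol.*** A step protocol applies admissible matrices $K_1,\dots,K_m$ for times $t_1,\dots,t_m$. It produces the distributions $\mu_0=P^{\rm in}$ and $\mu_n=e^{t_nK_n}\mu_{n-1}$. Let $T=\sum_nt_n$, and let $\mathcal C_{\rm step}$ be the dissipation during $[0,T]$. We first let the ticks of a Poisson clock trigger the steps.

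**Theorem 1.** *Let $0<\delta\le1$, $m\ge1$ and $\eta=300/(m\delta^2)$. For every protocol there are admissible $K_1,\dots,K_m$ with the following property. If the $t_n$ are independent exponential times of mean $h=(1+5\delta/6)\tau/m$, then*

$$\Pr[T>(1+\delta)\tau]\le\frac\eta2,\qquad \mathbb E\,\mathcal C_{\rm step}\le\mathcal C+\eta,\qquad \mathbb E\|\mu_m-Q\|\le\epsilon_0+\frac\eta2+\sqrt{\frac\eta2}.\tag{3}$$

If $K_f$ is applied after the last tick, the distribution at any fixed time $t\ge(1+\delta)\tau$ is therefore within $\epsilon_0+\eta+\sqrt{\eta/2}$ of $Q$. The extra dissipation $\eta$ is additive, even when $\mathcal C$ is macroscopic.

The durations can also be fixed in advance.

**Theorem 2.** *Let $0<\delta,\epsilon\le1$. For every protocol there is a step protocol with $m=\lceil900\,\delta^{-2}\epsilon^{-3}\rceil$ steps of fixed durations such that*

$$T\le(1+\delta)\tau,\qquad \mathcal C_{\rm step}\le(1+\epsilon)\mathcal C+\epsilon^3,\qquad\|\mu_m-Q\|\le\epsilon_0+\epsilon .\tag{4}$$

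The usual way to obtain steps is to freeze $K(t)$ on a time grid. Its error estimates involve the size of the rates and the regularity of the protocol, and neither is bounded uniformly here. Instead we average the protocol over random times, and then compute exactly what one randomly timed step does.

***Averaging one reaction.*** Local constraints allow each link to be averaged without changing its mean current or raising its dissipation.

**Lemma 1.** *Let $p,q\ge0$ and an allowed pair $(k,k')$ be bounded random variables, and put $\bar p=\mathbb Ep$, $\bar q=\mathbb Eq$. There is an allowed pair $(\bar k,\bar k')$ with*

$$\bar k\bar p-\bar k'\bar q=\mathbb E(kp-k'q),\qquad\Delta(\bar k\bar p,\bar k'\bar q)\le\mathbb E\,\Delta(kp,k'q).$$

The proof is in Sec. I of the Supplementary Materials (SM). For a fixed capacity the averaged rate is

$$\bar k=\frac{\mathbb E[(p+q)k]}{\mathbb E(p+q)} .\tag{5}$$

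Let $\theta$ be a random time with a density, and put $\bar P=\mathbb EP(\theta)$. Applying Lemma 1 on each link gives an admissible $\bar K$ with

$$\bar K\bar P=\mathbb E\dot P(\theta),\qquad\sigma(\bar K,\bar P)\le\mathbb E\sigma(\theta).\tag{6}$$

We call $(\bar K,\bar P)$ the *average of the protocol at $\theta$*. Matching time averages by stationary rates is familiar from Markov decision theory [18] and from stochastic pumps [19]. Lemma 1 shows that it can be done while respecting a constraint between the forward and backward rates.

***Dissipation balance for one step.*** An exponential time $t$ of mean $h$ satisfies

$$\mathbb E\int_0^tf(s)\,ds=h\,\mathbb Ef(t)\tag{7}$$

for every measurable $f$ that is bounded below. Such a time turns evolution into an implicit difference equation, a device also used in option pricing [20]. The next lemma gives the thermodynamics of this step.

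**Lemma 2.** *Let $K$ be a rate matrix, and let the distributions $\tilde P,P$ satisfy $P-\tilde P=hKP$. Let $\nu$ be a random distribution with mean $\tilde P$ and, almost surely, the support of $\tilde P$. Put $\mu=e^{tK}\nu$, where $t$ is an independent exponential time of mean $h$. Then $\mu$ has mean $P$ and, almost surely, the support of $P$. Moreover, there is a number $\rho\ge0$ such that*

$$\mathbb ED(\mu\|P)+\rho=\mathbb ED(\nu\|\tilde P)+D(\tilde P\|P),\tag{8}$$

$$\mathbb E\int_0^t\sigma(K,e^{sK}\nu)\,ds=h\,\sigma(K,P)+\rho .\tag{9}$$

*Proof.* We have $\mathbb E\mu=(1-hK)^{-1}\tilde P=P$. For $s>0$, the support of $e^{sK}\nu$ is the set of states reachable from the support of $\tilde P$. This is also the support of $P$, and we restrict the network to it.

Put $a_{ij}=k_{ij}P_i$. For a positive distribution $v$, put $u_i=v_i/P_i$ and

$$B(v)=\sum_{i\ne j}a_{ij}u_i\ln\frac{u_i}{u_j}\ \ge\ \sum_{i\ne j}a_{ij}(u_i-u_j).$$

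The right side is bounded. At $v=\mu$ it has mean zero, because $\mathbb Eu_i=1$. Hence $\rho:=h\,\mathbb EB(\mu)\ge0$.

Along $v=e^{sK}\nu$, Eq. (1) gives $\frac d{ds}D(v\|P)=-B(v)$. By Eq. (7),

$$\mathbb ED(\mu\|P)+\rho=\mathbb ED(\nu\|P).$$

The right side equals that of Eq. (8), since $\mathbb E\nu=\tilde P$.

If $\sigma(K,P)=\infty$, some link carries flux in one direction only, and both sides of Eq. (9) are infinite. Otherwise

$$\sigma(K,v)=\sum_{a_{ij}>0}a_{ij}u_i\ln\frac{a_{ij}}{a_{ji}}+B(v).$$

At $v=\mu$ the sum has mean $\sigma(K,P)$, so Eq. (7) gives Eq. (9). ∎

Thus the single quantity $D(\tilde P\|P)$ pays both for the extra dissipation of the step and for the noise caused by its random duration. No relaxation time enters.

***A ladder of Kirchhoff circuits.*** We now prove Theorems 1 and 2. The idea is to spend most of the allowed delay on blurring the starting time. A related smoothing is used for network flows over time [21], where the number of time layers grows with the network.

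Put $W=2\delta\tau/3$, and let $\theta_0$ have the density $w(s)=(2/W)\sin^2(\pi s/W)$ on $[-W,0]$. Suppose that $\theta=\theta_0+U$, with $U$ independent of $\theta_0$. Since $w$ vanishes at both ends, integration by parts in Eq. (6) gives

$$(\bar K\bar P)_i=-\mathbb E\Big[\frac{w'}{w}(\theta_0)\,P_i(\theta)\Big].$$

We apply the Cauchy–Schwarz inequality with weight $P_i(\theta)$ and sum over $i$:

$$\sum_i\frac{(\bar K\bar P)_i^2}{\bar P_i}\le\int\frac{w'^2}{w}=\frac{4\pi^2}{W^2}.\tag{10}$$

States with $\bar P_i=0$ have $(\bar K\bar P)_i=0$ and are omitted. The network has dropped out of this bound because $\sum_iP_i(\theta)=1$.

Obtain $\theta_n$ from $\theta_{n-1}$ by adding an independent exponential time of mean $h$. From now on, $(K_n,P_n)$ denotes the average of the protocol at $\theta_n$. Since $\theta_0\le0$, we have $P_0=P^{\rm in}$. Equations (6) and (7) give

$$P_n-P_{n-1}=hK_nP_n,\qquad n=1,\dots,m,\tag{11}$$

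$$h\sum_{n=1}^m\sigma(K_n,P_n)\le\mathbb E\int_{\theta_0}^{\theta_m}\sigma(t)\,dt\le\mathcal C.\tag{12}$$

Equation (11) is Kirchhoff's current law for $m$ static copies of the network, each fed by the one before it.

Relative entropy is at most the $\chi^2$ divergence. Equations (10) and (11), together with $mh\le11\tau/6$, therefore give

$$\mathcal D:=\sum_{n=1}^mD(P_{n-1}\|P_n)\le\frac{4\pi^2mh^2}{W^2}\le\frac{121\pi^2}{4m\delta^2}\le\eta .\tag{13}$$

The variables $T$ and $\theta_m-\theta_0$ have the same law, with mean $mh$ and variance $mh^2$. By Chebyshev's inequality,

$$\Pr\big[|T-mh|>\delta\tau/6\big]\le\frac{121}{m\delta^2}\le\frac\eta2 .\tag{14}$$

This is the first bound in Eq. (3). As $mh-\delta\tau/6=\tau+W$, it also gives $\Pr[\theta_m<\tau]\le\eta/2$, and so

$$\|P_m-Q\|\le\epsilon_0+\eta/2.\tag{15}$$

Finally, apply Lemma 2 to the steps in turn, and let $R\ge0$ be the sum of the numbers $\rho$. We obtain

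$$\mathbb E\,\mathcal C_{\rm step}=h\sum_n\sigma(K_n,P_n)+R,\qquad\mathbb ED(\mu_m\|P_m)+R=\mathcal D .\tag{16}$$

Hence $\mathbb E\,\mathcal C_{\rm step}\le\mathcal C+\eta$. Pinsker's inequality gives $\mathbb E\|\mu_m-P_m\|^2\le\eta/2$. Together with Eq. (15), this proves Theorem 1.

For Theorem 2 we have $\eta\le\epsilon^3/3$. By Markov's inequality, $\mathcal C_{\rm step}\le(1+\epsilon)(\mathcal C+\eta)$ with probability at least $\epsilon/(1+\epsilon)\ge\epsilon/2$. The event $T>(1+\delta)\tau$ has probability at most $\epsilon/6$. The event $\|\mu_m-P_m\|>5\epsilon/6$ has probability at most $6\epsilon/25$. Since $1/6+6/25<1/2$, some choice of durations meets the cost bound and avoids both events. By Eq. (15), it satisfies Eq. (4). ∎

The optimal protocol need not be known in advance. By Lemma 1, the least dissipation of a link is a convex function of its current and its two occupation probabilities. Minimizing $h\sum_n\sigma(K_n,P_n)$ subject to Eq. (11), $\mathcal D\le\eta$ and Eq. (15) is therefore a convex program on $m$ copies of the network. By Eq. (12), its value is at most the cost of every protocol of duration $\tau$ and error $\epsilon_0$. By Eq. (16), every feasible point yields Eqs. (3) and (4), for the stated $m$, with its own objective value in place of $\mathcal C$.

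The matrices $K_n$ may drive cycles. Suppose that all links are fully controlled at fixed capacity, $P^{\rm in}>0$ and $\mathcal C<\infty$. Then the $K_n$ can be chosen to satisfy detailed balance, provided $\tau$ and $\mathcal C$ are replaced by $2\tau$ and $2\mathcal C$ in both theorems (see Sec. IV in SM).

***The cost of control itself.*** The clock of Theorem 1 never runs backward, so its own entropy production is formally infinite [16]. We now include a reversible controller in the network and count all of the dissipation.

**Theorem 3.** *Let $0<\delta\le1$, $0<\epsilon\le1/4$ and $m=\lceil300\,\delta^{-2}\epsilon^{-2}\rceil$. For every protocol with $\mathcal C<\infty$ there is a Markov network with constant rates on pairs $(n,i)$, $1\le n\le m+1$, with the following properties.*

- *The clock $n$ is a birth–death chain whose forward and backward rates are positive and do not depend on $i$.*
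- *The state $i$ jumps with admissible rates that depend on $n$.*
- *Starting from $n=1$ and $i\sim P^{\rm in}$, the law of $i$ at time $(1+\delta)\tau$ is within $3\epsilon_0+O(\epsilon)$ of $Q$.*
- *The entropy production of the joint network up to that time satisfies*

$$\mathcal C_{\rm total}\le e^{\epsilon}\,\mathcal C+O(m\ln m).\tag{17}$$

*The implied constants are universal.*

The proof, in Sec. II of SM, applies Lemma 2 to the joint network. Apart from the factor $e^\epsilon$, the price of removing the external agent is thus bounded in terms of the required precision alone.

***How many steps are needed.*** Neither the delay nor the additive dissipation can be removed.

**Theorem 4.** *Let $0<\delta\le1/16$ and $\epsilon_0>0$. For each of (a) and (b) there is a network with links of type 1, including irreversible and uncontrolled ones, that has a protocol of duration $\tau$ and error $\epsilon_0$ and the stated property.*

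*(a) Let the rates be set by a time-homogeneous Markov clock that is unaffected by the network and ticks at most $m$ times. An error of at most $1/10$ at time $(1+\delta)\tau$ requires $m\ge1/(30\delta^2)$.*

*(b) For steps of fixed durations with $T\le(1+\delta)\tau$, an error of at most $1/10$ requires $m\ge1/(64\delta)$.*

*(c) In a two-state system, $m$ steps that move a net probability $d$ dissipate at least $2d^2/m$, whatever their durations.*

The proofs are in Sec. III of SM. Part (a) shows that the order $m\sim\delta^{-2}$ in Theorem 1 is optimal at fixed accuracy. Part (c) is a form of a known bound [11,22]. Since $\mathcal C\to0$ for slow driving, it shows that the order $1/m$ of the extra dissipation is optimal at fixed $\delta$.

***An array of two-state molecules.*** Consider $M$ independent molecules, each with capacity $C$, whose probability $p$ of being on must change by $d$. The network is a hypercube with $2^M$ states. For large $C\tau$, driving each molecule along the two-state optimum of Ref. [6] costs of order $M/(C\tau)$.

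Suppose first that all molecules must share the same rates. By Theorem 4(c), $m$ steps then cost at least $2Md^2/m$. For fixed $m$, this exceeds the continuous cost by an extensive amount once $\tau$ is large. Theorems 1 and 2 therefore fail when the controls of different links are tied together.

With separate control, Theorem 1 bounds the excess by $\eta$ for every $M$ and $\tau$. Equation (5) shows how this is achieved. If $l$ of the other molecules are on, the on-rate of a molecule during step $n$ is

$$k_n(l)=\frac{\mathbb E\big[p^l(1-p)^{M-1-l}\,k\big]}{\mathbb E\big[p^l(1-p)^{M-1-l}\big]},\tag{18}$$

where the original $p$ and on-rate $k$ are evaluated at $\theta_n$. This is the posterior mean of the original rate, given the states of the other molecules. The clock supplies a rough time, and each molecule refines it by reading the others. Collective reductions of dissipation have also been found for slow continuous driving [23].

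***Discussion.*** For separately controlled reactions, the number of steps needed for near-optimal control is bounded in terms of the required accuracy and punctuality. It does not grow with the number of states, the spread of time scales, or the distance from equilibrium during the process. The same holds for the additive cost of a physical controller. This contrasts with control through a few thermodynamic forces, where the known lower bound on the cost of control is set by a thermodynamic length and grows with system size [15]. The molecular array illustrates the difference between the two kinds of control.

The information in the protocol has not disappeared. It is stored in $m$ pairs of rates for each link, which are designed for one initial distribution and may have to be highly cooperative.

Switching between nonequilibrium steady states is also covered by Theorems 1 and 2. Our $\mathcal C$ is then infinite, but the proofs allow it to be replaced by the middle term of Eq. (12). That term counts the dissipation in a window of mean length less than $(1+\delta)\tau$.

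Several questions remain open. For steps of fixed durations, our bounds leave a gap between $\delta^{-1}$ and $\delta^{-2}$. We do not claim that the powers of $\epsilon$ or the term $m\ln m$ in Eq. (17) are optimal. It would also be useful to know what survives when each reaction can sense only a few neighboring molecules.

---

# Supplementary Materials

## I. Proof of Lemma 1

Write $J=kp-k'q$ and $\bar J=\mathbb EJ$.

### A. Linear constraints

Put $z=\alpha q+\beta p$. The constraint $\alpha k+\beta k'=c$ gives

$$zk=cq+\beta J,\qquad zk'=cp-\alpha J.\tag{S1}$$

It follows that

$$\Delta(kp,k'q)=\beta^{-1}\Delta(zk,cq)+\alpha^{-1}\Delta(zk',cp),\tag{S2}$$

where the first term is omitted if $\beta=0$ and the second if $\alpha=0$.

If a term is omitted, Eq. (S2) is the homogeneity of $\Delta$. For $\alpha,\beta>0$ there are three cases.

- If $kp$ and $k'q$ are both positive, the right side is $J\ln(zk/cq)+J\ln(cp/zk')=J\ln(kp/k'q)$.
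- If both vanish, then $J=0$ and both sides are zero.
- If $kp>0=k'q$, then $J>0$. The first term is infinite when $q=0$, and the second when $k'=0$. The opposite case is symmetric.

Suppose that $\bar z=\alpha\bar q+\beta\bar p>0$, and set

$$(\bar k,\bar k')=\frac{\mathbb E[z\,(k,k')]}{\bar z}.$$

This is an average of allowed pairs, so it is allowed. Averaging Eq. (S1) gives $\bar z\bar k=c\bar q+\beta\bar J$ and $\bar z\bar k'=c\bar p-\alpha\bar J$. Hence $\bar k\bar p-\bar k'\bar q=\bar J$. Each argument on the right of Eq. (S2) has been replaced by its mean, so Jensen's inequality gives the dissipation bound.

If $\bar z=0$, each rate is either fixed by the constraint or multiplies a probability that vanishes almost surely. Any allowed pair then reproduces both mean one-way fluxes, and Jensen's inequality applies to $\Delta$ directly.

### B. Fixed kinetic prefactor

Since the rates are bounded, $A$ lies in a compact allowed interval $[A_-,A_+]$. The current is nondecreasing in $A$ and linear in $(p,q)$. Thus $\bar J$ lies between the currents produced at $(\bar p,\bar q)$ by $A_-$ and $A_+$, and some allowed $\bar A$ produces exactly $\bar J$.

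We may assume that $\mathbb E\Delta<\infty$. Then, almost surely, $p$ and $q$ are both positive or both zero. The case $\bar p=\bar q=0$ is trivial. Define

$$\omega=\gamma p^{1-\lambda}q^\lambda,\qquad g(F)=e^{\lambda F}-e^{-(1-\lambda)F}.$$

For $p,q>0$ and $F=\ln(kp/k'q)$, we have $J=\omega g(F)$. Therefore

$$\Delta=J\,g^{-1}(J/\omega)=\omega\,\phi(J/\omega),\qquad\phi(x)=x\,g^{-1}(x).$$

Direct expansion gives $gg''\le g'^2$. Hence $\phi''=(2g'^2-gg'')/g'^3>0$, with $g$ and its derivatives evaluated at $g^{-1}(x)$. So $\Delta$, extended by zero at the origin, is jointly convex in $(\omega,J)$. It is also nonincreasing in $\omega$.

Since $\omega$ is concave in $(p,q)$, its value at $(\bar p,\bar q)$ is at least $\mathbb E\omega$. Jensen's inequality completes the proof. ∎

## II. Proof of Theorem 3

### A. Construction

Set $\tau=1$, and keep $h$, $W$ and $\theta_0$ from the main text. Our choice of $m$ gives $\eta\le\epsilon^2$, $1\le mh\le2$, $h\le\delta/12$ and $\epsilon^{-2}\le m$.

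The clock starts at $1$ and moves on $\{1,\dots,m+1\}$, with forward rate $1/h$ and backward rate $b=\epsilon^2$. Let $p_n(t)$ be its distribution and $r_n$ its total exit rate from $n$. Put

$$\kappa=\epsilon/2,\qquad Z_n=\int_0^\infty e^{-\kappa t}p_n(t)\,dt .$$

Let $U_n$ have density $e^{-\kappa t}p_n(t)/Z_n$ and be independent of $\theta_0$. In this section, $(K_n,P_n)$ is the average of the protocol at $\theta_0+U_n$. The network uses $K_n$ while the clock is in state $n$. Let $\mathbb K$ be the joint rate matrix and $\pi_0$ the joint initial distribution.

Put $\hat P(t)=\mathbb EP(\theta_0+t)$, so that $\hat P(0)=P^{\rm in}$, and define

$$Y_n=Z_nP_n=\int_0^\infty e^{-\kappa t}p_n(t)\hat P(t)\,dt.\tag{S3}$$

By Eq. (6), $K_nY_n$ is the same integral with $d\hat P/dt$ in place of $\hat P$. We integrate by parts and use the master equation of the clock:

$$K_nY_n=(\kappa+r_n)Y_n-Y_{n-1}/h-bY_{n+1}.\tag{S4}$$

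Here $Y_0=hP^{\rm in}$ and $Y_{m+2}=0$. For $Y=(Y_1,\dots,Y_{m+1})$, Eq. (S4) reads $\kappa Y-\pi_0=\mathbb KY$.

### B. Entropy production

Apply Lemma 2 to $\mathbb K$, with mean time $1/\kappa$, $\nu=\tilde P=\pi_0$ and $P=\kappa Y$. It gives

$$\int_0^\infty e^{-\kappa t}\,\sigma(\mathbb K,e^{t\mathbb K}\pi_0)\,dt\le\sigma(\mathbb K,Y)+D(\pi_0\|\kappa Y).\tag{S5}$$

We bound three contributions to the right side.

*Network links.* By Eq. (6), they contribute

$$\sum_nZ_n\sigma(K_n,P_n)\le\int_0^\infty e^{-\kappa t}\,\mathbb E\sigma(\theta_0+t)\,dt\le\mathcal C.$$

*Clock links.* By Eq. (S3) and the convexity and homogeneity of $\Delta$, they contribute

$$\sum_{n\le m}\sum_i\Delta(Y_{n,i}/h,\,bY_{n+1,i})\le\int_0^\infty\sum_{n\le m}\Delta(p_n/h,\,bp_{n+1})\,dt .$$

The right side is the entropy produced by the isolated clock as it relaxes to its equilibrium $p^{\rm eq}_n\propto(bh)^{-n}$. It equals

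$$\ln(1/p_1^{\rm eq})\le\ln(m+1)+m\ln\frac1{bh}=O(m\ln m).$$

*Initial term.* For $t\le h\le W/2$ we have $\Pr[\theta_0+t\le0]\ge1/2$, so $\hat P(t)\ge P^{\rm in}/2$. Also $e^{-\kappa t}p_1(t)\ge e^{-2t/h}$. Thus $Y_1\ge hP^{\rm in}/5$, and

$$D(\pi_0\|\kappa Y)\le\ln\frac5{\kappa h}=O(\ln m).$$

Since $e^{\kappa t}\le e^\epsilon$ for $t\le1+\delta$, Eq. (S5) proves Eq. (17).

### C. Accuracy

Let $\zeta$ be an independent exponential time of rate $\kappa$, and put $h_n=1/(\kappa+r_n)$. Let $G$ be the event that the clock reaches $m+1$ before $\zeta$ and before any backward jump. Then

$$\Pr G=\prod_{n\le m}\frac{h_n}{h}\ge1-mh(\kappa+b)\ge1-2\epsilon\ge\tfrac12 .$$

Given $G$, the first $m$ holding times $t_n$ are independent exponential times of means $h_n\le h$. Let $\mu_m$ be the distribution produced by $K_1,\dots,K_m$ with such durations.

*The distribution $\mu_m$ is close to $P_m$.* The number $f_n=Z_n/h_n$ is the mean number of visits to $n$ that begin before $\zeta$. Hence $f_n\ge\Pr G\ge1/2$. Dividing Eq. (S4) by $f_n$ gives

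$$P_n-h_nK_nP_n=\tilde P_n:=(1-q_n)P_{n-1}+q_nP_{n+1},\qquad q_n=\frac{bZ_{n+1}}{f_n},\tag{S6}$$

with $P_0=P^{\rm in}$ and $q_{m+1}=0$. The two weights add to one because the components of $K_nP_n$ add to zero. Since $\sum_nZ_n=1/\kappa$, we have $\sum_nq_n\le2b/\kappa=4\epsilon$. Equation (10) gives $\sum_{n\le m}D(\tilde P_n\|P_n)\le\eta$, as in Eq. (13).

Define an auxiliary sequence by $\mu'_0=P^{\rm in}$ and

$$\mu'_n=e^{t_nK_n}\big[(1-q_n)\mu'_{n-1}+q_nP_{n+1}\big].$$

By induction, Lemma 2 applies at each step and $\mathbb E\mu_n'=P_n$. Equation (8) and the convexity of $D$ give

$$\mathbb ED(\mu'_n\|P_n)\le\mathbb ED(\mu'_{n-1}\|P_{n-1})+D(\tilde P_n\|P_n).$$

Hence $\mathbb E\|\mu'_m-P_m\|\le\sqrt{\eta/2}\le\epsilon$. By contraction, $\|\mu_m-\mu'_m\|\le\sum_nq_n$. Therefore

$$\mathbb E\|\mu_m-P_m\|\le5\epsilon.\tag{S7}$$

*The distributions $P_m$ and $P_{m+1}$ are close to $Q$.* Let $n\in\{m,m+1\}$, and let $H_n$ be the time at which the clock first reaches $n$. By the strong Markov property, $U_n$ has the law of $H_n$ conditioned on $H_n<\zeta$, plus an independent nonnegative time. Thus

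$$\Pr[U_n<1+W]\le2\Pr[H_n<1+W].$$

Reaching $n$ takes at least $m-1$ forward jumps. So $H_n$ stochastically dominates a sum of $m-1$ independent exponential times of mean $h$. This sum has mean at least $1+W+\delta/12$ and variance at most $4/m$. Chebyshev's inequality gives $\Pr[U_n<1+W]\le4\epsilon^2$, and hence

$$\|P_n-Q\|\le\epsilon_0+4\epsilon^2,\qquad n=m,\ m+1.\tag{S8}$$

*The last clock state holds the target.* By Eq. (S6), $K_{m+1}P_{m+1}=(\kappa+b)(P_{m+1}-P_m)$. Therefore

$$\|e^{sK_{m+1}}P_{m+1}-P_{m+1}\|\le s(\kappa+b)\le2\epsilon,\qquad0\le s\le2.\tag{S9}$$

With probability $1-O(\epsilon)$, the event $G$ occurs, the clock reaches $m+1$ by time $1+\delta$, and it makes no backward jump before that time. Here we used Eq. (14), $h_n\le h$, and the bound $2b$ on the probability of a backward jump. For such a clock path, the law of $i$ at time $1+\delta$ is $e^{sK_{m+1}}\mu_m$ for some $s\le2$. By contraction and Eq. (S9), its distance from $Q$ is at most

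$$\|\mu_m-P_m\|+\|P_m-Q\|+2\|P_{m+1}-Q\|+2\epsilon .$$

Averaging over clock paths and using Eqs. (S7) and (S8) gives $3\epsilon_0+O(\epsilon)$. ∎

## III. Proof of Theorem 4

### A. A sorting network

Set $\tau=1$. A *line of delay* $L$ is a chain of $\ell$ irreversible, uncontrolled links of rate $\ell/L$. Its transit time is independent of the control and converges in probability to $L$ as $\ell\to\infty$.

Fix $\delta<s\le1/2$, and connect the following parts by irreversible links.

1. A source leads to a fork through a gate whose rate is controlled in $[0,\ell]$.
2. The fork leads, with two fixed rates equal to $\ell$, to an *early* line of delay $s$ and a *late* line of delay $s+3\delta$.
3. Both lines end at one hub. The hub has two exits, each with a rate controlled in $[0,\ell]$.
4. Exit 1 leads to sink 1 through a line of delay $1-s-\delta$. Exit 2 leads to sink 2 through a line of delay $1-s-4\delta$.

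The particle starts at the source with the gate closed. The target $Q$ puts probability $1/2$ on each sink. Below, $o(1)$ refers to $\ell\to\infty$ and is uniform over all controls.

Open the gate fully at time $0$. Keep only exit 1 open until time $s+\delta$, and only exit 2 afterwards. Both routes then take time $1-\delta+o(1)$ in probability, so this protocol has error $o(1)$.

A late particle that takes exit 1 meets lines of total delay $1+2\delta$. Under any control, it therefore misses the deadline $1+\delta$, except with probability $o(1)$.

### B. Markov clocks

Take $s=1/2$. The choice of incoming line can be regarded as a fair coin tossed in advance. Let $x_e$ and $x_l$ be the probabilities of eventually taking exit 1, given the early and the late line.

At the deadline, sink 1 holds at most $x_e/2+o(1)$. The two sinks together hold at most $1-x_l/2+o(1)$. An error of at most $1/10$ therefore requires

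$$x_e-x_l\ge3/5-o(1).\tag{S10}$$

The law of the clock state at entry into an incoming line does not depend on which line is taken. By the Markov property, the probability of taking exit 1 depends only on the clock state at arrival in the hub.

In law, the late transit time is $1+6\delta$ times the early one. Using the late line is thus equivalent to using the early line while multiplying all clock rates by $1+6\delta$ during the transit. This is the perturbation behind the kinetic uncertainty relation [24]. It leaves the sequence of clock states unchanged and alters at most $m$ exponential holding times. Each contributes relative entropy

$$6\delta-\ln(1+6\delta)\le18\delta^2.$$

Pinsker's inequality gives $|x_e-x_l|\le3\delta\sqrt m$. For large $\ell$, Eq. (S10) then implies $m\ge1/(30\delta^2)$. This proves (a).

### C. Steps of fixed durations

Take $M=\lfloor1/(16\delta)\rfloor$ disjoint sorting networks, with $s=8\delta,16\delta,\dots,8M\delta$. Give each of them probability $1/M$.

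Except with probability $o(1)$, a particle that meets the deadline leaves its hub during the window $(s-\delta,s+6\delta)$. These $M$ windows are disjoint.

Suppose that the rates are constant throughout one window. A particle leaving that hub during the window takes exit 1 with some probability $x$, whichever line it came from. The two sinks then receive fractions at most $x/2+o(1)$ and $1-x+o(1)$ of the probability in that copy. Their combined deficit relative to the target is at least

$$\frac{1-x}2+\max\Big(x-\frac12,\,0\Big)-o(1)\ge\frac14-o(1).$$

If $m\le M/2$, this applies to at least half of the copies, and the total error is at least $1/8-o(1)$. For large $\ell$, an error of at most $1/10$ therefore requires $m>M/2\ge1/(64\delta)$. This proves (b).

### D. Two states

Consider a step that moves some probability. If one rate vanishes, its dissipation is infinite. Otherwise let $\pi$ be the equilibrium distribution of the step. The step dissipates

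$$D(\mu_{n-1}\|\pi)-D(\mu_n\|\pi)=D(\mu_{n-1}\|\mu_n)+\sum_i(\mu_{n-1,i}-\mu_{n,i})\ln\frac{\mu_{n,i}}{\pi_i}.$$

The sum is nonnegative, because $\mu_n$ lies between $\mu_{n-1}$ and $\pi$. By the Pinsker and Cauchy–Schwarz inequalities, the total dissipation is at least

$$2\sum_n\|\mu_n-\mu_{n-1}\|^2\ge\frac{2d^2}{m}.$$

This proves (c). ∎

## IV. Steps that satisfy detailed balance

Assume that every link allows all pairs with $k_{ij}+k_{ji}=C_{ij}>0$, that $P^{\rm in}>0$, and that $\mathcal C<\infty$. We adapt the doubling argument used for selfish routing [25]. A comparison of conservative and optimal driving for constraints of type 2 is given in Ref. [9].

Fix one layer of Eq. (11), with distribution $P>0$ and currents $J_{ij}$. A current $x\in(-C_{ij}P_j,\,C_{ij}P_i)$ determines the two rates of the link and the force

$$F_{ij}(x)=\ln\frac{k_{ij}P_i}{k_{ji}P_j}=\ln\Big(1+\frac x{C_{ij}P_j}\Big)-\ln\Big(1-\frac x{C_{ij}P_i}\Big).$$

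This function is increasing, vanishes at zero, and diverges integrably at both ends of the interval.

Minimize $\sum_{i<j}\int_0^{x_{ij}}F_{ij}$ over currents in the closed intervals whose divergence is half that of $J$. The point $J/2$ is feasible and interior, and the slopes are infinite at the boundary. So the minimizer $x$ is interior.

Its Lagrange multipliers give $F_{ij}(x_{ij})=V_i-V_j$. Thus $\ln(k_{ij}/k_{ji})=E_i-E_j$ with $E_i=V_i-\ln P_i$, which is detailed balance.

Since the forces are potential differences,

$$2\sum x_{ij}F_{ij}(x_{ij})=\sum J_{ij}F_{ij}(x_{ij})\le\sum x_{ij}F_{ij}(x_{ij})+\sum J_{ij}F_{ij}(J_{ij}).$$

The inequality holds link by link, because $JF(x)\le\max\{xF(x),JF(J)\}$ for any increasing $F$ with $F(0)=0$.

The new rates therefore dissipate no more than the old ones at $P$, and they satisfy Eq. (11) with $2h$ in place of $h$. The distributions $P_n$ are unchanged, and so are $\mathcal D$ and Eq. (15). The proofs of Theorems 1 and 2 now apply with $2\tau$ and $2\mathcal C$. ∎
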